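\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathbb{P}}
\newcommand{\Ec}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Hardness of\\ Learning to Stabilize Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Liu, Du, Ozay, and Sznaier \cite{zeng2023} proved that learning a
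stabilizing state-feedback gain can take exponentially many samples in the
system dimension, even under non-degenerate process noise. We give a short,
self-contained proof of their theorem, for the same systems and with the same
constants. The main step is to show that two nearby systems have no common
stabilizing gain. We do this by computing one determinant and comparing two
traces. Jensen's inequality then gives the sample complexity bound. Applied to
a closer pair in the same family, the argument improves the bound by a factor
of $4^n/n^2$ in dimension $n$.
\end{abstract}

\section{Introduction}

Many methods in learning-based control start from a controller that already
stabilizes the plant \cite{dean2018,fazel2018}. When the plant is unknown, that
controller must itself be learned from data \cite{faradonbeh2018,chen2021}, and
one would like to know how much data this takes.

Tsiamis et al.\ \cite{tsiamis2022} showed that, for fully observed linear
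systems, the amount can be exponential in the state dimension. Their examples
have a singular noise covariance, and they asked whether hard examples exist
with full-rank noise. Zeng et al.\ \cite{zeng2023} answered this by exhibiting
two systems that are exponentially close but cannot be stabilized by the same
gain. To rule out a common gain, they parameterize the stabilizing gains of one
system by Ackermann's formula, which involves the inverse of the controllability
matrix. They then expand both closed-loop characteristic polynomials and apply
the Jury stability test. A Kullback--Leibler (KL) divergence computation and
Birg\'e's inequality finish their proof. The recent follow-up \cite{zeng2026}
studies dynamic feedback for the same pair and relies on \cite{zeng2023} for the
static case. We know of no other proof of the theorem.

In this note, we replace the control-theoretic part of that proof by two bounds
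on the first entry of the gain. A determinant shows that this entry must be
exponentially large to stabilize the first system. On the other hand, the two
closed-loop traces differ by this entry times the distance between the systems,
and the traces of stable $n\times n$ matrices differ by less than $2n$. The
statistical part is a standard change of measure, which we prove in full using
Jensen's inequality in place of Birg\'e's. No result from the cited papers is
used in the proofs.

\noindent{\bf Notation:} Vectors and matrices are set in boldface. We write
$y^{(1)}$ for the first entry of a vector $\y$, $\e_j$ for the $j$th standard
basis vector, and $\I$ for the identity. The spectral radius and trace are
$\rho(\cdot)$ and $\tr(\cdot)$. A square matrix is \emph{stable} if its spectral
radius is less than one. Logarithms are natural.

\section{Problem Setup and Preliminaries}

We use the setting of \cite{zeng2023}, in which only single-input systems will
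be needed. A system $\Sc=(\A,\B)$ evolves by
\begin{equation}\label{eq:sys}
\x_{t+1}=\A\x_t+\B u_t+\w_t,\qquad \x_0=\mathbf{0},
\end{equation}
with observed state $\x_t\in\R^n$ and input $u_t\in\R$. The noise
$\w_t\sim\mathcal{N}(\mathbf{0},\sigma_w^2\I)$, where $\sigma_w>0$, is
independent of all states and inputs up to time $t$.

\begin{definition}
A \emph{learning-to-stabilize algorithm} $\pi$ using $N$ samples draws each
input $u_t$, $0\le t<N$, from a distribution $\pi_t$ that depends measurably on
$(\x_0,u_0,\dots,u_{t-1},\x_t)$. It then returns a gain
$\hat\K_N\in\R^{1\times n}$ that is a measurable function of the trajectory
$(u_0,\x_1,\dots,u_{N-1},\x_N)$.
\end{definition}

Inputs may thus be deterministic or random, and open-loop or adaptive. Let
$\Pc^N_{\Sc,\pi}$ be the law of the trajectory when $\pi$ is run on $\Sc$, and
let $\Ec^N_{\Sc,\pi}$ be the corresponding expectation. The algorithm has a
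limited input power.

\begin{assumption}\label{asm:input}
There is $\sigma_u>0$ such that $\Ec^N_{\Sc,\pi}[u_t^2]\le\sigma_u^2$ for all
$t$ and all systems $\Sc$ under consideration.
\end{assumption}

The system matrices in \cite{zeng2023} are also assumed to be uniformly bounded
in norm. The lower bound does not need this assumption.

\begin{definition}[Co-stabilizability]
Systems $(\A,\B_1)$ and $(\A,\B_2)$ are \emph{co-stabilizable} if a single gain
$\K$ makes $\A+\B_1\K$ and $\A+\B_2\K$ stable.
\end{definition}

If two systems are not co-stabilizable, an algorithm that succeeds on both can
tell them apart: one checks which system its output stabilizes. We therefore
need a condition that rules out co-stabilizability, and a bound on the number of
samples needed to tell two systems apart.

\section{A Pair That Is Hard to Learn to Stabilize}

Fix $n\ge2$, $r>1$, $v>0$, and $m>0$. The pair introduced in \cite{zeng2023} is
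$\Sc_1=(\A,\B_1)$ and $\Sc_2=(\A,\B_2)$, where
\begin{equation}\label{eq:pair}
\A=\begin{bmatrix}
r&v&&\\
&0&\ddots&\\
&&\ddots&v\\
&&&0
\end{bmatrix},\qquad
\begin{aligned}
\B_1&=v\e_n,\\
\B_2&=v\e_n+m\e_1,
\end{aligned}
\end{equation}
and blank entries are zero. We abbreviate $\Pc^N_{\Sc_i,\pi}$ and
$\Ec^N_{\Sc_i,\pi}$ to $\Pc_i$ and $\Ec_i$.

Our first proposition bounds the perturbation $m$ that a single gain can
tolerate.

\begin{proposition}\label{prop:costab}
If $\Sc_1$ and $\Sc_2$ are co-stabilizable, then
\[
m<2n\left(\frac{v}{r-1}\right)^n.
\]
\end{proposition}

The proof, by a determinant and two traces, is in Appendix~A. The second
proposition says that any reliable test between the two systems needs at least
on the order of $1/m^2$ samples.

\begin{proposition}\label{prop:test}
Let $\pi$ satisfy Assumption~\ref{asm:input}, and let $0<\delta<1/2$. If some
event $E$ has $\Pc_1(E)\ge1-\delta$ and $\Pc_2(E)\le\delta$, then
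\[
\frac{Nm^2\sigma_u^2}{2\sigma_w^2}\ge\log\frac1{3\delta}.
\]
\end{proposition}

The proof is in Appendix~B. The two propositions combine to give the main
result.

\begin{theorem}\label{thm:main}
Let $m\ge 2n\big(\frac{v}{r-1}\big)^n$, and let $\mathcal{C}_n$ be a class of
systems containing $\Sc_1$ and $\Sc_2$. Let $0<\delta<1/2$. If an algorithm
$\pi$ satisfies Assumption~\ref{asm:input} and
\begin{equation}\label{eq:success}
\Pc^N_{\Sc,\pi}\big(\rho(\A'+\B'\hat\K_N)<1\big)\ge1-\delta
\end{equation}
for every $\Sc=(\A',\B')\in\mathcal{C}_n$, then
\begin{equation}\label{eq:general}
N\ge\frac{2\sigma_w^2}{m^2\sigma_u^2}\log\frac1{3\delta}.
\end{equation}
In particular, for $m=2\big(\frac{2v}{r-1}\big)^n$,
\begin{equation}\label{eq:original}
N\ge\frac{\sigma_w^2}{2\sigma_u^2}
\left(\frac{r-1}{2v}\right)^{2n}\log\frac1{3\delta}.
\end{equation}
\end{theorem}

The proof is in Appendix~C. The bound \eqref{eq:original} is Theorem~1 of
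\cite{zeng2023}. It is stated there for $v<(r-1)/2$, the range in which it grows
exponentially with $n$.

Compared with earlier work, the new step is the comparison of traces in
Proposition~\ref{prop:costab}. The identity in \eqref{eq:det} below is, up to
sign, Lemma~3 of \cite{zeng2023}, which is derived there from Ackermann's
formula. We obtain it by evaluating the closed-loop characteristic polynomial at
the open-loop eigenvalue $r$. Tsiamis et al.\ \cite{tsiamis2022} use such an
evaluation, at the eigenvalue $1$, to find the sign of the first entry of the
gain. Proposition~1 of \cite{zeng2023} bounds $m$ in terms of the individual
closed-loop poles. We bypass that statement, since the theorem needs only a
bound that is uniform in the poles.

The ideas in Proposition~\ref{prop:test} are known. The mean of the
log-likelihood ratio is the KL computation of
\cite{jedra2019,tsiamis2022,zeng2023}. The Jensen step is the easy half of the
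Donsker--Varadhan duality formula \cite[Ch.~4]{boucheron2013}, and what it
yields is a classical form of Fano's inequality
\cite[Prop.~4]{gerchinovitz2020}.

We close with two by-products, neither of which is used in the proofs.

\begin{remark}
Choosing $m=2n(v/(r-1))^n$ in \eqref{eq:general} gives
\[
N\ge\frac{\sigma_w^2}{2n^2\sigma_u^2}
\left(\frac{r-1}{v}\right)^{2n}\log\frac1{3\delta}.
\]
For this closer pair, the bound is $4^n/n^2$ times that in \eqref{eq:original}.
It is exponential on the larger range $0<v<r-1$, where the norms of $\A$,
$\B_1$, and $\B_2$ remain bounded in $n$.
\end{remark}

\begin{remark}\label{rem:dynamic}
Dynamic feedback can co-stabilize the pair of \cite{zeng2023}
\cite[Thm.~3]{zeng2026}. Evaluating at $r$ also limits what a controller of a
given order can do. Consider
$\mathbf{z}_{t+1}=\mathbf{F}\mathbf{z}_t+\mathbf{G}\x_t$ and
$u_t=\K\x_t+\mathbf{H}\mathbf{z}_t$ with $\mathbf{z}_t\in\R^q$. The closed-loop
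matrices
\[
\mathbf{D}_i=\begin{bmatrix}\A+\B_i\K&\B_i\mathbf{H}\\
\mathbf{G}&\mathbf{F}\end{bmatrix},\qquad i=1,2,
\]
differ only in their first rows. The row vector
$\boldsymbol{\ell}=[1,\,v/r,\,\dots,\,(v/r)^{n-1}]$ satisfies
$\boldsymbol{\ell}\A=r\boldsymbol{\ell}$. So adding $(v/r)^{j-1}$ times row $j$
of $r\I-\mathbf{D}_i$ to its first row, for $j=2,\dots,n$, turns the first row
into $-(\boldsymbol{\ell}\B_i)[\K\ \ \mathbf{H}]$. Hence
\[
\det(r\I-\mathbf{D}_2)=\Big(1+\frac{mr^{n-1}}{v^n}\Big)\det(r\I-\mathbf{D}_1).
\]
If both $\mathbf{D}_i$ are stable, both determinants have modulus between
$(r-1)^{n+q}$ and $(r+1)^{n+q}$, and therefore
\[
m<\frac{v^n}{r^{n-1}}\left(\frac{r+1}{r-1}\right)^{n+q}.
\]
For fixed $q$ and $v<(r-1)/2$, this is still exponentially small in $n$.
\end{remark}

\section{Conclusion and Future Work}

We derived the lower bound of \cite{zeng2023} from Jensen's inequality and the
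facts that the determinant is the product of the eigenvalues and the trace is
their sum. We have not tried to optimize the base of the exponential. Finding
the exact co-stabilization threshold of the pair \eqref{eq:pair}, and its
dependence on the controller order in Remark~\ref{rem:dynamic}, would be a
natural next step.

\appendix

\subsection{Proof of Proposition~\ref{prop:costab}}

\begin{proof}
Let $\K=[k_1\ \cdots\ k_n]$ stabilize both systems, and let $p_1,\dots,p_n$ be
the eigenvalues of $\A+\B_1\K$.

The first column of $r\I-\A-\B_1\K$ is $-vk_1\e_n$. Deleting this column and the
last row leaves a lower triangular matrix whose $n-1$ diagonal entries all equal
$-v$. Expanding the determinant along the first column thus gives
\begin{equation}\label{eq:det}
\begin{aligned}
v^n|k_1|&=|\det(r\I-\A-\B_1\K)|\\
&=\prod_{j=1}^n|r-p_j|>(r-1)^n.
\end{aligned}
\end{equation}
The two closed-loop matrices differ by $m\e_1\K$, which has trace $mk_1$. Both
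are stable, so each has trace of modulus less than $n$. Thus
\begin{equation}\label{eq:trace}
m|k_1|=|\tr(\A+\B_2\K)-\tr(\A+\B_1\K)|<2n.
\end{equation}
By \eqref{eq:det} and \eqref{eq:trace}, $m<2n/|k_1|<2n\,(v/(r-1))^n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

\begin{proof}
Put $d=Nm^2\sigma_u^2/(2\sigma_w^2)$ and $\y_t=\x_{t+1}-\A\x_t-\B_1u_t$. Let
$\varphi$ be the density of $\mathcal{N}(\mathbf{0},\sigma_w^2\I)$. Given the
trajectory up to $u_t$, the state $\x_{t+1}$ has density $\varphi(\y_t)$ under
$\Pc_1$ and $\varphi(\y_t-mu_t\e_1)$ under $\Pc_2$. The conditional law of each
input $u_t$ is $\pi_t$ under both. Hence $\Pc_2$ has density $e^Z$ with respect
to $\Pc_1$, where
\[
Z=\sum_{t=0}^{N-1}\log\frac{\varphi(\y_t-mu_t\e_1)}{\varphi(\y_t)}
=\sum_{t=0}^{N-1}\frac{2mu_ty_t^{(1)}-m^2u_t^2}{2\sigma_w^2}.
\]
Under $\Pc_1$, the vector $\y_t=\w_t$ has mean zero and is independent of $u_t$.
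By Assumption~\ref{asm:input}, $Z$ is therefore integrable and $\Ec_1[Z]\ge-d$.

Let $g$ equal $1/\delta$ on $E$ and $1$ elsewhere. Then
$\Ec_1[ge^Z]=\Ec_2[g]\le\Pc_2(E)/\delta+1\le2$, and Jensen's inequality gives
\[
\log2\ge\Ec_1[\log g+Z]\ge(1-\delta)\log\frac1\delta-d.
\]
Since $\delta\log\frac1\delta\le\frac1e<\log\frac32$, we conclude that
$d\ge\log\frac1{3\delta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $E$ be the event that $\hat\K_N$ stabilizes $\Sc_1$. On $E$, the gain
$\hat\K_N$ does not stabilize $\Sc_2$, by Proposition~\ref{prop:costab}. So
\eqref{eq:success} gives $\Pc_1(E)\ge1-\delta$ and $\Pc_2(E)\le\delta$, and
Proposition~\ref{prop:test} gives \eqref{eq:general}. The value
$m=2(2v/(r-1))^n$ is allowed because $2^n\ge n$. Substituting it into
\eqref{eq:general} gives \eqref{eq:original}.
\end{proof}

\end{document}
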